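\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{construction}[thm]{Construction}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ltlx}{LTL\textbackslash{}X}
\newcommand{\gsys}[1]{\mathcal{G}_{#1}}
\newcommand{\Path}{\mathit{Path}}
\newcommand{\Loc}{\mathit{Loc}}
\newcommand{\Msg}{\mathtt{Msg}}
\newcommand{\lcrash}{\ell_{\mathit{crash}}}
\newcommand{\snd}{\mathit{snd}}
\newcommand{\rcv}{\mathit{rcv}}
\newcommand{\comp}{\mathit{comp}}
\newcommand{\nextLoc}{\mathit{nextLoc}}
\newcommand{\genMsg}{\mathit{genMsg}}
\newcommand{\nextVal}{\mathit{nextVal}}
\newcommand{\pc}{\mathit{pc}}
\newcommand{\act}{\mathit{act}}
\newcommand{\buf}{\mathit{buf}}
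\newcommand{\rcvd}{\mathit{rcvd}}
\newcommand{\lvar}{\mathit{lvar}}
\newcommand{\ctl}{\mathit{ctl}}
\newcommand{\lnk}{\mathit{lnk}}
\newcommand{\fresh}{\mathit{fresh}}
\newcommand{\older}{\mathit{older}}
\newcommand{\untag}{\mathit{untag}}
\DeclareMathOperator{\F}{\mathbf{F}}
\DeclareMathOperator{\G}{\mathbf{G}}

\title{A short proof of the cutoffs\\ for symmetric point-to-point algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a symmetric point-to-point algorithm, a process keeps one variable for each peer and updates it from that peer's messages, while its control flow ignores these variables.
Tran, Konnov, and Widder introduced this class to verify the Chandra--Toueg failure detector.
They showed that universally quantified \ltlx{} properties of one or two processes have cutoff one or two, respectively, both in their unrestricted round model and under partial synchrony.
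We derive these theorems from a single lemma: reindexing a run along an arbitrary map between sets of process indexes gives a run.
The lemma replaces the separate arguments for symmetry, for removing processes, for adding processes, and for the time bounds.
The proof also covers synchrony and any number of indexes.
Under asynchrony the lemma needs an injective map, and we complete that case with a short form of the original argument that adds crashed processes.
We use the original model and, like the original proofs, read its step rules as case distinctions.
\end{abstract}

\noindent\emph{Key words and phrases:} cutoffs, parameterized verification, partial synchrony, failure detectors.

\section{Introduction}\label{sec:intro}

A distributed algorithm is meant to work for any number of processes, whereas a model checker examines one instance at a time.
A cutoff theorem closes this gap by showing that one small instance decides a property for all larger ones~\cite{EN95}.

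Tran, Konnov, and Widder~\cite{TKW20,TKW21,TKW23} proved such theorems for symmetric point-to-point algorithms.
This allowed them to verify the failure detector of Chandra and Toueg~\cite{CT96} under partial synchrony~\cite{DLS88} on two processes.
Their detailed proof~\cite[Sections~4--6]{TKW23} consists of eight lemmas and twenty propositions.
It treats three operations on runs: transposing two indexes, projecting processes away, and adding processes that crash at the start.
Each operation is checked against the local transitions and the global sub-rounds, and the last two are checked again for the time constraints.

We show that one operation suffices.
Given any map $f$ between sets of indexes, let process $i$ behave as process $f(i)$ did, and let the link from $s$ to $r$ behave as the link from $f(s)$ to $f(r)$ did.
Bijections rename processes, injections remove them, and surjections duplicate them.
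Duplicating a process is a familiar device in other models (see Section~\ref{sec:related}).
Here it lets both directions of the cutoff follow from the same statement.

\paragraph{Contributions.}
The model and the cutoffs for one and two indexes are due to Tran, Konnov, and Widder.
Our contribution is the proof, which uses none of their lemmas.
\begin{enumerate}
\item We show that runs are closed under arbitrary reindexing in the unrestricted model, under synchrony, and under partial synchrony.
\item We deduce that, in these models, $k$ is a cutoff for \ltlx{} properties that are universally quantified over $k$ distinct processes and inspect only these processes and the links among them.
The cases $k=1,2$ include Theorems~4.1, 4.2, 6.1, and~6.2 of~\cite{TKW23}.
\item We obtain the same cutoff under asynchrony with one more short lemma, whose idea comes from~\cite{TKW23}.
\end{enumerate}
Like the proofs in~\cite{TKW23}, we read the step rules as case distinctions: an enabled process moves, and the other processes stay as they are.
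Appendix~\ref{app:reading} shows that a stricter reading of the notation would make the original theorems false.

\paragraph{Structure.}
Section~\ref{sec:challenges} explains the idea.
Section~\ref{sec:model} defines the model.
The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.
Section~\ref{sec:related} compares the argument with earlier work.

\section{Challenges in Proving the Cutoffs}\label{sec:challenges}

In the Chandra--Toueg failure detector, each process repeatedly sends ``alive'' to all processes, itself included.
For every sender $s$, a receiver $r$ keeps a timeout and a flag that says whether it suspects $s$.
These data are affected by the steps of $r$ and by the messages from $s$, and by nothing else.

A cutoff proof has to move a counterexample from a large instance to a small one, and back.
This raises two difficulties.
\begin{enumerate}
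\item The local state of a process has an entry for every peer, so it changes shape when processes are renamed, removed, or added.
We therefore store the data that $r$ keeps about $s$ on the \emph{link} from $s$ to $r$, next to the message buffer.
Then neither the state of a process nor the state of a link depends in shape on the size of the system.
\item An added process needs a legal behavior, and so do all of its links.
We let it copy an existing process $p$.
The link between $p$ and its copy needs a behavior in which sender and receiver follow the same schedule.
The given run already contains one, on the link from $p$ to itself.
\end{enumerate}

\section{Model of Computation}\label{sec:model}

We present the model of~\cite[Section~3]{TKW23} with its variables grouped as just described.
Section~\ref{sec:dictionary} matches the two presentations.

\subsection{The Algorithm}

A \emph{symmetric point-to-point algorithm} has a set $\Msg$ of messages, a set $\mathcal D$ of values with an initial value $d_0$, and a set $\Loc$ of locations with an initial location $\ell_0$.
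The set $\Loc$ is the disjoint union of $\Loc_\snd$, $\Loc_\rcv$, $\Loc_\comp$, and $\{\lcrash\}$.
The code is given by three functions
\[
\nextLoc\colon \Loc\to\Loc,\qquad
\genMsg\colon \Loc\to 2^{\Msg},\qquad
\nextVal\colon \Loc\times 2^{\Msg}\times\mathcal D\to\mathcal D,
\]
where each set $\genMsg(\ell)$ has at most one element.
None of these objects depends on the number of processes, and none of the sets has to be finite.

\subsection{The Global System}\label{sec:global}

Let $N\ge1$. A \emph{configuration} of the instance $\gsys N$ consists of the following components.
\begin{itemize}
\item For every $i\in1..N$, a \emph{control state} $\ctl_i=(\pc_i,\act_i)$.
It holds the location of process $i$ and a Boolean flag that says whether $i$ is active.
\item For all $s,r\in1..N$, including $s=r$, a \emph{link state} $\lnk_{s,r}=(\buf_{s,r},\rcvd_{s,r},\lvar_{s,r})$.
It holds the set of messages in transit from $s$ to $r$, the set of messages that $r$ has received from $s$, and the value in $\mathcal D$ that $r$ keeps for $s$.
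\end{itemize}
In the \emph{timed} variant, messages in transit carry their age, so $\buf_{s,r}\subseteq\Msg\times\mathbb N$. We put
\begin{gather*}
\fresh(X)=X\times\{0\},\qquad
\older(B)=\{(m,a+1)\mid(m,a)\in B\},\\
\untag(B)=\{m\mid (m,a)\in B\text{ for some }a\}.
\end{gather*}
In the \emph{untimed} variant, $\buf_{s,r}\subseteq\Msg$, and these three operators are the identity.

A \emph{run} is an infinite sequence $\pi=\kappa_0\kappa_1\ldots$ of configurations that satisfies the constraints below.
Its steps cycle through the sub-rounds Schedule, Send, Receive, and Computation, starting with Schedule.
The letter $\tau$ ranges over the last three, written $\snd,\rcv,\comp$.
Process $i$ is \emph{$\tau$-enabled} if $\act_i$ holds and $\pc_i\in\Loc_\tau$.
Primes denote values after a step, and enabledness is evaluated before the step.

\paragraph{Process constraints.} For every $i\in1..N$:
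\begin{enumerate}[label=(P\arabic*),start=0,leftmargin=1.3cm]
\item\label{P0} Initially, $\ctl_i=(\ell_0,\bot)$.
\item\label{P1} In Schedule, $\act_i=\bot$ and $\pc_i'\in\{\pc_i,\lcrash\}$. If $\pc'_i=\lcrash$, then $\act'_i=\bot$.
\item\label{P2} In sub-round $\tau$, if $i$ is $\tau$-enabled, then $\ctl'_i=(\nextLoc(\pc_i),\bot)$, and $\genMsg(\pc_i)$ is nonempty exactly when $\tau=\snd$.
If $i$ is not $\tau$-enabled, then $\ctl'_i=\ctl_i$.
\end{enumerate}

\paragraph{Link constraints.} For all $s,r\in1..N$:
\begin{enumerate}[label=(L\arabic*),start=0,leftmargin=1.3cm]
\item\label{L0} Initially, $\lnk_{s,r}=(\emptyset,\emptyset,d_0)$.
\item\label{L1} In Schedule, $\buf'_{s,r}$ is $\emptyset$ if $\pc'_r=\lcrash$, and is $\older(\buf_{s,r})$ otherwise.
The components $\rcvd_{s,r}$ and $\lvar_{s,r}$ are unchanged.
\item\label{L2} In sub-round $\tau$, the buffer behaves as follows.
\begin{itemize}
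\item If $\tau=\snd$ and $s$ is $\snd$-enabled, then $X=\fresh(\genMsg(\pc_s))$ is disjoint from $\buf_{s,r}$, and $\buf'_{s,r}=\buf_{s,r}\cup X$.
\item If $\tau=\rcv$ and $r$ is $\rcv$-enabled, then $\buf'_{s,r}\subseteq\buf_{s,r}$.
\item In all other cases, $\buf'_{s,r}=\buf_{s,r}$.
\end{itemize}
\item\label{L3} In sub-round $\tau$, let $S=\untag(\buf_{s,r}\setminus\buf'_{s,r})$. If $r$ is $\tau$-enabled, then
\[
\rcvd'_{s,r}=\rcvd_{s,r}\cup S\qquad\text{and}\qquad\lvar'_{s,r}=\nextVal(\pc_r,S,\lvar_{s,r}).
\]
Otherwise these two components are unchanged.
\end{enumerate}

\subsection{Time Constraints}\label{sec:models}

There are four models.
The \emph{unrestricted model} admits all untimed runs.
\emph{Synchrony} and \emph{asynchrony} admit the untimed runs that satisfy (SY) and (AS), respectively, for all $i,j\in1..N$.
\begin{itemize}[leftmargin=1.5cm]
\item[(SY)] After each Schedule step, $\pc_i\ne\lcrash$ implies $\act_i$.
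\item[(AS)] After each Schedule step, $\act_i\land\act_j$ implies $i=j$.
\end{itemize}
\emph{Partial synchrony} with bounds $\Delta$ and $\Phi$ admits the timed runs that satisfy the following for all $t\ge1$ and all $i,s,r\in1..N$.
\begin{itemize}[leftmargin=1.5cm]
\item[(PS1)] If $r$ is $\rcv$-enabled in $\kappa_{4t-2}$, then in $\kappa_{4t-1}$ all ages in $\buf_{s,r}$ are below $\Delta$.
\item[(PS2)] If $\pc_i\neq\lcrash$ throughout $\kappa_{4t-3},\ldots,\kappa_{4(t+\Phi)}$, then in one of these configurations $i$ is $\tau$-enabled for some $\tau$.
\end{itemize}
We count (SY) and (PS2) among the process constraints, and (PS1) among the link constraints.
Once a model is fixed, $\Path_N$ denotes the set of runs of $\gsys N$ that it admits.

\subsection{Properties}

A \emph{$k$-index formula} $\psi(x_1,\ldots,x_k)$ is a formula of \ltlx{}, that is, linear temporal logic without the next operator, whose atomic predicates are arbitrary conditions on the values $\ctl_{x_a}$ and $\lnk_{x_a,x_b}$ for $a,b\in1..k$.
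This covers the predicates $P(i)$, $P(i,i)$, and $P(i,j)$ of~\cite{TKW23}, which inspect only variables indexed by their arguments.

\subsection{Correspondence with the Original Notation}\label{sec:dictionary}

Our $\rcvd_{s,r}$ and $\lvar_{s,r}$ are the entries for $s$ in the local state of $r$ in~\cite{TKW23}.
Constraints \ref{P0} and \ref{L0} describe the initial configuration given there, and \ref{P1} and \ref{L1} are clauses (a)--(e) of Schedule.
For the other three sub-rounds, \ref{P2} collects the clauses on locations and flags, \ref{L2} those on buffers, and \ref{L3} those on received messages and local variables.
The original clauses quantify existentially over the sent message and the delivered sets.
We have written out these witnesses, which are unique: they are the element of $\genMsg(\pc_s)$ and the sets $\buf_{s,r}\setminus\buf'_{s,r}$.
In Send and Computation nothing leaves a buffer, so \ref{L3} passes $\emptyset$ to $\nextVal$, as the original rules do.

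Apart from the reading discussed in Appendix~\ref{app:reading}, three details deserve mention.
\begin{enumerate}
\item The admissible sequences of~\cite{TKW23} are the sequences that are stuttering equivalent to a run.
Stuttering equivalent sequences satisfy the same \ltlx{} formulas (see~\cite{PW97}), so it suffices to consider runs.
\item The original Computation rule leaves the new flag of a non-enabled process unspecified.
In a run, this flag is false before the step, because an active process stays in place until its own sub-round and becomes inactive there.
It is false after the step, because Schedule comes next.
This agrees with~\ref{P2}.
\item The original aging rule replaces the Schedule clause for receivers that have not crashed, and \ref{L1} applies it to those receivers.
Imposing it on crashed receivers as well would only add a link constraint to partial synchrony, which does not affect the proof.
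\end{enumerate}

\section{Cutoff Results}\label{sec:results}

\begin{thm}\label{thm:cutoff}
Fix a symmetric point-to-point algorithm and one of the four models of Section~\ref{sec:models}, with arbitrary bounds $\Delta$ and $\Phi$ in the case of partial synchrony.
Let $1\le k\le N$, and let $\psi$ be a $k$-index formula. Then
\[
\Big(\forall\pi\in\Path_N\colon\ \pi\models\bigwedge_{\substack{i_1,\ldots,i_k\in1..N\\ \text{distinct}}}\psi(i_1,\ldots,i_k)\Big)
\ \Leftrightarrow\
\Big(\forall\pi\in\Path_k\colon\ \pi\models\psi(1,\ldots,k)\Big).
\]
\end{thm}

For $k=1,2$, this gives Theorems~4.1 and~4.2 of~\cite{TKW23} in the unrestricted model, and Theorems~6.1 and~6.2 under partial synchrony.
The equivalence holds for each pair $(\Delta,\Phi)$, so it also holds when the bounds are unknown and both sides range over all pairs.

The proof uses one construction and one lemma about it.

\begin{construction}[Reindexing]\label{con:reindex}
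Let $f\colon1..M\to1..N$ be any map, and let $\pi$ be a sequence of configurations of $\gsys N$.
The sequence $\pi^f$ of configurations of $\gsys M$ is defined position by position:
\[
\ctl_i\text{ in }\pi^f\ \text{ is }\ \ctl_{f(i)}\text{ in }\pi,
\qquad\qquad
\lnk_{s,r}\text{ in }\pi^f\ \text{ is }\ \lnk_{f(s),f(r)}\text{ in }\pi.
\]
\end{construction}

For example, the map with $f(1)=1$ and $f(2)=f(3)=2$ adds a copy of process~2.
It transforms the matrix of link states as follows:
\[
\begin{pmatrix}A&B\\C&D\end{pmatrix}
\ \longmapsto\
\begin{pmatrix}A&B&B\\C&D&D\\C&D&D\end{pmatrix}.
\]

\begin{lem}[Reindexing]\label{lem:reindex}
Let $f\colon1..M\to1..N$ be a map. Under asynchrony, assume that $f$ is injective.
If $\pi\in\Path_N$, then $\pi^f\in\Path_M$.
\end{lem}

A process and its copy are active together, which (AS) forbids.
For asynchrony alone we therefore need another way to add processes.
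The four theorems of~\cite{TKW23} cited above do not depend on it.

\begin{lem}[Asynchronous Extension]\label{lem:async}
Under asynchrony, let $1\le k\le N$ and $\pi\in\Path_k$.
Some $\sigma\in\Path_N$ agrees with $\pi$, at every position, on all control and link states with indexes in $1..k$.
\end{lem}

\section{Detailed Proofs for the Cutoff Results}\label{sec:proofs}

\subsection{Reindexing and the Cutoffs}

\begin{proof}[Proof of Lemma~\ref{lem:reindex}]
A process constraint for $i$ is a condition on the sequence of values of $\ctl_i$.
A link constraint for $(s,r)$ is a condition on the sequence of values of $(\ctl_s,\ctl_r,\lnk_{s,r})$.
These conditions are the same in every instance and for all indexes, whether or not $s=r$.

By Construction~\ref{con:reindex}, the sequences for $i$ and for $(s,r)$ in $\pi^f$ are the sequences for $f(i)$ and for $(f(s),f(r))$ in $\pi$.
Hence $\pi^f$ satisfies all process and link constraints of the model.

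The only other constraint is (AS).
If $i$ and $j$ are active after a Schedule step of $\pi^f$, then so are $f(i)$ and $f(j)$ in $\pi$.
Under asynchrony this gives $f(i)=f(j)$, and injectivity gives $i=j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}]
$(\Leftarrow)$
Let $\pi\in\Path_N$, and let $i_1,\ldots,i_k$ be distinct.
The map $f(a)=i_a$ is injective, so $\pi^f\in\Path_k$ by Lemma~\ref{lem:reindex}.
Thus $\pi^f\models\psi(1,\ldots,k)$.
This formula reads in $\pi^f$ exactly the values that $\psi(i_1,\ldots,i_k)$ reads in $\pi$.
Hence $\pi\models\psi(i_1,\ldots,i_k)$.

$(\Rightarrow)$
Let $\pi\in\Path_k$.
Under asynchrony, take $\sigma\in\Path_N$ from Lemma~\ref{lem:async}.
In the other models, define $f\colon1..N\to1..k$ by $f(i)=\min(i,k)$ and take $\sigma=\pi^f$, which lies in $\Path_N$ by Lemma~\ref{lem:reindex}.
By assumption, $\sigma\models\psi(1,\ldots,k)$.
Since $\sigma$ agrees with $\pi$ on the indexes $1..k$, we get $\pi\models\psi(1,\ldots,k)$.
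\end{proof}

\begin{rem}
Outside asynchrony, the proof uses only the shape of the process and link constraints, as described in the first paragraph of the proof of Lemma~\ref{lem:reindex}.
In those three models, the theorem therefore remains true when constraints of this shape are added or exchanged.
For instance, one may forbid crashes, or require (PS1) and (PS2) only from a stabilization time on.
\end{rem}

\subsection{Adding Processes under Asynchrony}

As in~\cite[Lemma~4.12]{TKW23}, the new processes crash at once.

\begin{proof}[Proof of Lemma~\ref{lem:async}]
Copy from $\pi$ all control and link states with indexes in $1..k$. Their constraints continue to hold.
For $i>k$, let $\ctl_i$ be $(\ell_0,\bot)$ at position $0$ and $(\lcrash,\bot)$ afterwards.
These processes are never active, so \ref{P0}--\ref{P2} and (AS) hold.

Now consider a link $(s,r)$ with $s>k$ or $r>k$.
Start it as in \ref{L0}, and choose $\buf'_{s,r}=\buf_{s,r}$ in every Receive step.
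The equations in \ref{L1}--\ref{L3} then define its states recursively.
The only requirement left is the disjointness in \ref{L2}, which applies when $s$ is $\snd$-enabled.
In that case $s\le k$, and so $r>k$.
The preceding Schedule step has therefore emptied $\buf_{s,r}$, and disjointness holds.
\end{proof}

\subsection{Application to the Failure Detector}

Strong Accuracy, Eventual Strong Accuracy, and Strong Completeness, as formalized in~\cite[Section~2]{TKW23}, all have the form treated in the next corollary.
Their predicates say that $\pc_p\ne\lcrash$, or that the suspicion flag in $\lvar_{q,p}$ is set.

\begin{cor}
Fix an algorithm and a model as in Theorem~\ref{thm:cutoff}.
Let $\nu(x_1,x_2)$ be a $2$-index formula without temporal operators, and let $T$ be $\G$ (always) or $\F\G$ (eventually always).
For every $N\ge2$, the property $T(\forall p,q\colon\nu(p,q))$ holds on all of $\Path_N$ if and only if it holds on all of $\Path_2$.
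\end{cor}

\begin{proof}
The operator $T$ distributes over finite conjunctions, so the property is equivalent to
$\bigwedge_pT\nu(p,p)\land\bigwedge_{p\ne q}T\nu(p,q)$.
By Theorem~\ref{thm:cutoff}, it holds on $\Path_N$ exactly when $T\nu(1,1)$ holds on $\Path_1$ and $T\nu(1,2)$ holds on $\Path_2$.
This condition does not depend on $N$.
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Cutoffs}

The closest work is that of Tran, Konnov, and Widder~\cite{TKW20,TKW21,TKW23}, who follow Emerson and Namjoshi~\cite{EN95} in combining symmetry with an equivalence between instances.
Their transpositions and index projections are special cases of Construction~\ref{con:reindex} with an injective map.
By allowing all maps, we avoid constructing any new process or link behavior, except under asynchrony.

For guarded protocols, Emerson and Kahlon~\cite{EK00} obtain cutoffs from one lemma that adds processes and another that removes them.
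Au{\ss}erlechner, Jacobs, and Khalimov~\cite{AJK16} preserve fairness in disjunctive systems by letting the added process mimic an existing one.
The same device is known as the copycat property in shared-memory systems (see, e.g.,~\cite{BMSW22}).
Our surjective maps apply this idea to a model in which links also carry state.

Bhat and Nagar~\cite{BN23} and Lotan, Frenkel, and Shoham~\cite{LFS24} prove cutoffs for safety properties by simulations between instances.
The former also map all surplus nodes of a large instance to one node of a small instance.
They use the map to merge a large run into a small one, whereas we use it to expand a small run.

\subsection{Lifting and Preservation Arguments}

Lifting executions along a covering or a fibration is a classical technique for anonymous networks~\cite{Ang80,BV02}.
Such maps must be bijective on the incoming links of each node.
Ours need not be, because a symmetric point-to-point algorithm never combines information from different links.

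In logical terms, Lemma~\ref{lem:reindex} reflects two elementary facts.
Universal sentences pass to substructures, and sentences without equality cannot detect the duplication of an element (see~\cite{CDJ96} for the model theory of equality-free logic).
All constraints of the model are universal in the process indexes, and (AS) is the only one that compares two indexes.

\section{Conclusion}

Once the data about a peer are stored on the link from that peer, the runs of a symmetric point-to-point algorithm are described one process and one link at a time, apart from the scheduling constraint of asynchrony.
Such a description is preserved by every map of indexes.
The cutoffs of~\cite{TKW23} for the unrestricted model and for partial synchrony follow by applying this fact to one injection and one surjection.

\appendix

\section{Reading the Step Rules}\label{app:reading}

The Send, Receive, and Computation rules of~\cite{TKW23} are printed as equivalences of the form ``enabled $\Leftrightarrow$ takes the step'' and ``not enabled $\Leftrightarrow$ stays unchanged''.
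The proofs there verify the implications from left to right, and Section~\ref{sec:global} states these implications.
We show that the converses usually add nothing, and that imposing them on all algorithms would falsify the cutoffs.
This appendix is not used in the proof of Theorem~\ref{thm:cutoff}.

\paragraph{When the readings agree.}
Suppose that $\nextLoc$ has no fixed point in $\Loc_\rcv\cup\Loc_\comp$, as is the case for a program that cycles through several tasks.
Then a receive or computation step changes the location, and a send step changes a buffer.
So ``takes the step'' and ``stays unchanged'' exclude each other, and the two implications yield their converses.

\paragraph{When they differ.}
Let $\ell_0\in\Loc_\snd$, $\ell_1\in\Loc_\rcv$, and $\ell_2\in\Loc_\comp$, and let $\nextLoc$ map $\ell_0\mapsto\ell_1\mapsto\ell_2\mapsto\ell_2$.
A message is generated at $\ell_0$ only.
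Let $\mathcal D=\{-1,0,1\}$ and $d_0=0$.
Put $\nextVal(\ell,S,d)=1$ if $S\neq\emptyset$, and $\nextVal(\ell,\emptyset,d)=-d$.
Impose the equivalences literally, and consider
\[
\psi(x_1,\ldots,x_k)\ =\ \G\Big(\pc_{x_1}=\ell_2\ \Rightarrow\ \bigvee_{a\in1..k}\lvar_{x_a,x_1}\ne0\Big).
\]

For a process at $\ell_2$ whose variables are all zero, computing and staying unchanged are the same transition.
The two equivalences of Computation then contradict each other, and that sub-round has no successor configuration.
A process enters $\ell_2$ immediately before a Computation sub-round.
In an infinite run it must therefore enter with a nonzero variable, and this variable stays nonzero.
Hence $\psi(1,\ldots,k)$ holds on all runs of $\gsys k$.

In $\gsys{k+1}$, let every process send in the first round, receive only the message of process $k+1$ in the second round, and compute in all later rounds.
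Every computation changes a sign, so the equivalences hold.
This run violates $\psi(1,\ldots,k)$.
It belongs to the unrestricted model and, with ages attached, to partial synchrony for every $\Delta\ge2$.
Taking $k=1,2$ shows that the four theorems of~\cite{TKW23} would fail under the literal reading.

\end{document}
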